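\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On a short proof of the power rate for accompanying laws in the limit
theorem for maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Piterbarg and Scherbakova on
accompanying laws for the maximum of $n$ independent random variables with a
common distribution function $F$. One integration of the inequality
$t^{n}\leq e^{n(t-1)}$ shows that the accompanying law $\exp(-n(1-F))$ differs
from $F^{n}$ by at most $1/(n+1)$. No expansion, remainder estimate or
maximization is needed. Convergence to the Gumbel law is checked directly under
the von Mises representation. The accompanying law also has an integral form,
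which is the same function when $F$ is continuous. For $F$ with jumps we find
exactly when this form keeps the rate $O(1/n)$, and show that it can lose it.

\emph{Keywords: maximum of random variables, Gumbel distribution, accompanying
law, rate of convergence}
\end{abstract}

\section{Introduction}

Consider independent random variables $X_{1},X_{2},\dots$ with a common
distribution function $F$ whose tail $\bar F:=1-F$ is everywhere positive, and
let $M_{n}$ be the largest of the first $n$ of them. For $a_{n}>0$ and real
$b_{n}$ put
\[
G_{n}(x):=P(M_{n}\leq a_{n}x+b_{n})=F^{n}(a_{n}x+b_{n}).
\]
One of the possible limits of $G_{n}$ in Gnedenko's theorem \cite{Gnedenko} is
the Gumbel law $\Lambda(x):=\exp(-e^{-x})$. The functions $F$ attracted to it
are those with a von Mises representation, see \cite{BdH}, \cite{EKM},
\cite{Resnick}:
\begin{equation}
\bar F(y)=c(y)\exp\left\{-\int_{x_{0}}^{y}\frac{g(t)}{f(t)}\,dt\right\},
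\qquad y\geq x_{0}. \label{mises}
\end{equation}
Here $f$ is positive and absolutely continuous, and at infinity
$f^{\prime}\to0$, $g\to1$, and $c$ has a finite positive limit. The case
$g\equiv1$ needs no separate treatment. With
$F^{\leftarrow}(t):=\inf\{y:F(y)\geq t\}$, we take the normalization
\begin{equation}
b_{n}=F^{\leftarrow}(1-1/n),\qquad a_{n}\sim f(b_{n}), \label{constants}
\end{equation}
which covers both usual choices, $a_{n}=f(b_{n})$ and
$a_{n}=f(b_{n})/g(b_{n})$.

Earlier work on the accuracy of this limit theorem is of two kinds. In the
first, one estimates $G_{n}-\Lambda$, either under second order conditions on
the tail, see \cite{dHF}, or for particular distributions, see \cite{Hall},
\cite{HW}. The rate is often only logarithmic, as it is for normal samples.

In the second, one replaces $\Lambda$ by a law depending on $n$. Piterbarg and
Scherbakova \cite{PS}, guided by an earlier result for Gaussian processes which
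they quote, proposed the \emph{accompanying sequence}
\begin{equation}
B_{n}(x):=
\begin{cases}
\exp(-e^{-\gamma_{n}(x)}), & \gamma_{n}(x)\geq-\log n,\\
0, & \gamma_{n}(x)<-\log n,
\end{cases}
\label{B}
\end{equation}
where
\begin{equation}
\gamma_{n}(x):=-\log\left(n\bar F(a_{n}x+b_{n})\right). \label{gamma}
\end{equation}
Their main result reads as follows. (All our references to \cite{PS} are to
the arXiv text of October 2020.)

\begin{theorem}
\label{PS}\textbf{(Theorem 2, \cite{PS})} Under (\ref{mises}) and
(\ref{constants}), as $n\to\infty$,
\[
\sup_{x\in\mathbb{R}}|G_{n}(x)-B_{n}(x)|=O(1/n),
\]
and $B_{n}(x)\to\Lambda(x)$ for every $x$.
\end{theorem}

One point of the formulation needs care. In \cite{PS} the function
$\gamma_{n}$ enters the theorem through an integral formula, and is identified
with (\ref{gamma}) in Proposition 1. Both that identification and the proof
start from the equality $n\bar F(b_{n})=1$. It holds for continuous $F$, and
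whenever it holds the two formulations are the same. If $F$ has jumps, the
theorem remains true with (\ref{gamma}), but it can be false with the integral
formula.

The proof in \cite{PS} composes two power series. Shorter proofs follow from
classical estimates of $e^{-s}-(1-s/n)^{n}$, see \cite{WW}, \cite{HW},
\cite{LLR}, so the order $1/n$ is not new. These estimates produce an error
term depending on $s$, which must then be maximized. Our observation is that
both steps can be dropped: \emph{the trivial inequality $G_{n}\leq B_{n}$,
integrated once, gives the opposite inequality up to $1/(n+1)$.}

Section 2 contains the whole proof, which relies on no cited result. Section 3
compares it with the known arguments. Section 4 settles the case of the
integral formula for distributions with jumps.

\section{Accompanying measures and their accuracy}

Since $\bar F\leq1$, the second case in (\ref{B}) never occurs. Hence, with
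$u:=F(a_{n}x+b_{n})$,
\[
G_{n}(x)=u^{n},\qquad B_{n}(x)=e^{n(u-1)}.
\]
From $t\leq e^{t-1}$ we have $t^{n}\leq e^{n(t-1)}$ on $[0,1]$, and therefore
\begin{equation}
1-u^{n}\;\geq\;1-e^{n(u-1)}=\int_{u}^{1}ne^{n(t-1)}dt
\;\geq\;\int_{u}^{1}nt^{n}dt\;\geq\;\frac{n}{n+1}(1-u^{n}). \label{key}
\end{equation}
The last step is $u^{n+1}\leq u^{n}$. So
$0\leq B_{n}-G_{n}\leq(1-G_{n})/(n+1)$, and the uniform rate is proved.

The von Mises representation is needed only to identify the limit, and here we
follow the classical argument, see \cite[Section 1.1]{Resnick}. Assume
(\ref{mises}) and (\ref{constants}), fix $x$, and put
$\theta_{n}:=n\bar F(b_{n})$. We have $b_{n}\to\infty$, and $a_{n}=o(b_{n})$
because $f^{\prime}\to0$. So the segment $I_{n}$ with ends $b_{n}$ and
$a_{n}x+b_{n}$ moves to infinity, and for large $n$,
\begin{equation}
\gamma_{n}(x)=\int_{b_{n}}^{a_{n}x+b_{n}}\frac{g(t)}{f(t)}\,dt
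-\log\frac{c(a_{n}x+b_{n})}{c(b_{n})}-\log\theta_{n}. \label{three}
\end{equation}
On $I_{n}$ we have
$|f(t)-f(b_{n})|\leq a_{n}|x|\sup_{I_{n}}|f^{\prime}|=o(a_{n})$. Thus
$g/f=(1+o(1))/a_{n}$ uniformly on $I_{n}$, and the integral tends to $x$. The
second term tends to zero since $c$ has a positive limit. So does the third:
the definition of $b_{n}$ gives $\bar F(b_{n})\leq1/n\leq\bar F(b_{n}-)$,
whence
\begin{equation}
1\geq\theta_{n}\geq\frac{\bar F(b_{n})}{\bar F(b_{n}-)}
=\frac{c(b_{n})}{c(b_{n}-)}\to1. \label{theta}
\end{equation}
We have proved Theorem \ref{PS} in the following sharper form.

\begin{theorem}
\label{main} Let $F(y)<1$ for all $y$, and let $B_{n}$ be given by (\ref{B}),
(\ref{gamma}).

\begin{enumerate}
\item For all $n\geq1$, $a_{n}>0$ and real $b_{n}$, $x$,
\[
0\leq B_{n}(x)-P(M_{n}\leq a_{n}x+b_{n})
\leq\frac{P(M_{n}>a_{n}x+b_{n})}{n+1}\leq\frac{1}{n+1}.
\]

\item If (\ref{mises}) and (\ref{constants}) hold, then $\gamma_{n}(x)\to x$
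and $B_{n}(x)\to\Lambda(x)$ for every $x$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

In particular, $1-B_{n}$ approximates the exceedance probability with
\emph{relative} error at most $1/(n+1)$, however high the level. The correction
term to the Gumbel law, Corollary 1 of \cite{PS}, also follows.

\begin{corollary}
Under (\ref{mises}) and (\ref{constants}), with $\gamma_{n}$ from
(\ref{gamma}), for fixed $x$ and $n\to\infty$,
\[
G_{n}(x)-\Lambda(x)=\Lambda(x)e^{-x}(\gamma_{n}(x)-x)(1+o(1))+O(1/n).
\]
\end{corollary}

To see this, write $G_{n}(x)=\Lambda(\gamma_{n}(x))+O(1/n)$ and apply the mean
value theorem to $\Lambda$.

\section{Relation to some known proofs}

With $q=1-u$, the rate in Theorem \ref{PS} is a statement about
\[
h(q):=e^{-nq}-(1-q)^{n},\qquad0\leq q\leq1.
\]
In \cite{PS} the logarithm of $(1-q)^{n}$ is expanded in a series, and the
exponential of the remainder is expanded again. This yields a full expansion
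for fixed $x$. Uniformity in $x$ needs a further argument by this route: the
series $\Sigma(x)$, stated there to be bounded, begins with the term
$(nq)^{2}/2$, so the decay of the factor $e^{-nq}$ has to be used as well.

The shortest earlier arguments that we know are the following two. The first
rests on the inequality in Whittaker and Watson \cite[\S12.2]{WW}:
\[
0\leq h(q)=e^{-nq}\left(1-e^{nq}(1-q)^{n}\right)
\leq e^{-nq}\left(1-(1-q^{2})^{n}\right)\leq nq^{2}e^{-nq}
\leq\frac{4}{e^{2}n}.
\]
It combines four facts: $1-q\leq e^{-q}$, $1+q\leq e^{q}$, Bernoulli's
inequality, and the maximum of $s^{2}e^{-s}$. Of these, (\ref{key}) keeps only
the first, and one integration replaces the other three.

The second is the familiar exercise of maximizing $h$. Once $h\geq0$ is known,
one notes that $e^{-nq}=(1-q)^{n-1}$ at an interior critical point, so that
$h(q)=qe^{-nq}$ there. One then maximizes this new function and examines the
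end points, obtaining $1/(en)$. Finer analysis gives the bound
$(2+1/n)e^{-2}/n$ of Hall and Wellner \cite{HW}; for maxima with a general $F$
see \cite[Section 2.4]{LLR}. Bartholm\'{e} and Swan \cite[Example 2.1]{BS}
bound the same difference by $2e^{-1}/(n-1)$ using Stein's method.

The two elementary arguments are already short, and all these bounds have
better constants than ours for large $n$. What (\ref{key}) gains is that it has
no second order term to estimate and no extremal problem to solve, and that it
gives the sign, the uniform bound and the relative bound at once. Integrating
an inequality to get a reverse one is an old device of calculus, but we have
not met (\ref{key}) in the literature on maxima.

\begin{remark}
The number $1/(n+1)$ has a simple meaning. The probability densities
$nt^{n-1}$ on $(0,1)$ and $ne^{n(t-1)}$ on $(-\infty,1)$ both lie above
$nt^{n}$ on $(0,1)$, so they share mass at least $n/(n+1)$. The map
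$t\mapsto(F^{\leftarrow}(t)-b_{n})/a_{n}$, equal to $-\infty$ for $t\leq0$,
carries them to the laws $G_{n}$ and $B_{n}$. Hence these laws differ by at
most $1/(n+1)$ on every Borel set. Bounding a distance by the common mass is
the standard idea of coupling, see \cite{Lindvall}. The law $B_{n}$ itself is
well known as that of the normalized maximum of a sample of Poisson size with
mean $n$, see \cite[Lemma 1]{KSG}; its atom $e^{-n}$ at $-\infty$ comes from
the empty sample.
\end{remark}

\section{Distributions with discontinuous tails}

This section is not needed for the proof above; it deals with the other way of
writing $\gamma_{n}$. Assume (\ref{mises}), let $b_{n}$ be as in
(\ref{constants}), and let $n$ be large. Formula (14) of \cite{PS}, which is
derived there for $a_{n}=f(b_{n})/g(b_{n})$ and becomes their formula (13) when
$g\equiv1$, defines
\[
\tilde\gamma_{n}(x):=\int_{b_{n}}^{a_{n}x+b_{n}}
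\left(\frac{g(t)}{f(t)}-\frac{g(b_{n})}{f(b_{n})}\right)dt
-\log\frac{c(a_{n}x+b_{n})}{c(b_{n})}+x.
\]
With this $a_{n}$ the constant under the integral cancels the last term, so by
(\ref{three}),
\begin{equation}
\tilde\gamma_{n}(x)=\gamma_{n}(x)+\log\theta_{n}
=-\log\frac{\bar F(a_{n}x+b_{n})}{\bar F(b_{n})}. \label{tilde}
\end{equation}
For $a_{n}x+b_{n}<x_{0}$, where the integral is not defined, we take
(\ref{tilde}) as the definition, in agreement with Proposition 1 of \cite{PS}.
Let $\tilde B_{n}$ be given by (\ref{B}) with $\tilde\gamma_{n}$ in place of
$\gamma_{n}$. If $F$ is continuous at $b_{n}$, then $\theta_{n}=1$ by
(\ref{theta}), and $\tilde B_{n}=B_{n}$. In any case $\theta_{n}\to1$, so
$\tilde\gamma_{n}(x)\to x$.

To compare the two sequences, put $s=n\bar F(a_{n}x+b_{n})$, so that
$B_{n}(x)=e^{-s}$. If $s\leq n\theta_{n}$, then
$\tilde B_{n}(x)=e^{-s/\theta_{n}}$, and
\[
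0\leq e^{-s}-e^{-s/\theta_{n}}\leq se^{-s}(\theta_{n}^{-1}-1)
\leq\theta_{n}^{-1}-1.
\]
Otherwise $\tilde B_{n}(x)=0$ and $B_{n}(x)\leq e^{-n\theta_{n}}$. In the
other direction,
\[
B_{n}(0)-\tilde B_{n}(0)=e^{-\theta_{n}}-e^{-1}\geq(1-\theta_{n})/e.
\]
Together with Theorem \ref{main} these estimates give
\begin{equation}
\frac{1-\theta_{n}}{e}-\frac{1}{n+1}
\leq\sup_{x}|G_{n}(x)-\tilde B_{n}(x)|
\leq\frac{1-\theta_{n}}{\theta_{n}}+e^{-n\theta_{n}}+\frac{1}{n+1}.
\label{twosided}
\end{equation}
Since $\theta_{n}\to1$, we arrive at the following.

\begin{proposition}
Assume (\ref{mises}), and take $b_{n}=F^{\leftarrow}(1-1/n)$,
$a_{n}=f(b_{n})/g(b_{n})$. Then $\tilde B_{n}(x)\to\Lambda(x)$ for every $x$.
The relation $G_{n}-\tilde B_{n}=O(1/n)$ holds uniformly on $\mathbb{R}$ if and
only if $n\bar F(b_{n})=1+O(1/n)$. In particular, it holds if $F$ is continuous
on some half-line $[y_{0},\infty)$.
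\end{proposition}

\subsection{Example. A discrete Weibull distribution}

Let $\bar F(y)=\exp(-\sqrt{\lfloor y\rfloor})$ for $y\geq0$. Then
(\ref{mises}) holds with $x_{0}=1$, $f(t)=2\sqrt{t}$, $g\equiv1$ and
\[
c(y)=\exp\left(\sqrt{y}-\sqrt{\lfloor y\rfloor}-1\right)\to e^{-1}.
\]
Take $n=\lfloor e^{\sqrt{k}}\rfloor+1$ with integer $k\to\infty$. Since
$0<\log n-\sqrt{k}\leq e^{-\sqrt{k}}$, for large $k$ we have
$\sqrt{k}<\log n<\sqrt{k+1}$. Hence $b_{n}=k+1$, and
\[
-\log\theta_{n}=\sqrt{k+1}-\log n\sim\frac{1}{2\log n}.
\]
By (\ref{twosided}), along this subsequence
\[
\sup_{x}|G_{n}(x)-\tilde B_{n}(x)|\geq\frac{1+o(1)}{2e\log n},
\]
while $\sup_{x}|G_{n}(x)-B_{n}(x)|\leq1/(n+1)$. Of the two forms of
$\gamma_{n}$, therefore, only (\ref{gamma}) gives the power rate for every $F$
satisfying (\ref{mises}).

\end{document}
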